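# Convexity of Separable plus Biquadratic Forms of Size $n\times1$: Universality, Semidefinite Obstructions and $\forall\mathbb R$-Completeness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Separable plus biquadratic (SPBQ) forms of size $n\times2$ were recently proposed as a class of quartics whose convexity is captured by semidefinite programming. We show that even the forms of size $n\times1$, namely $\sum_i\alpha_ix_i^4+\beta y^4+y^2x^TMx$, are universal. Every nonempty open convex semialgebraic set can be described by the convexity of one such form, depending affinely on the point and on two positive auxiliary scalars. We then show that the cone of convex SPBQ forms of size $n\times m$ has no semidefinite representation if $n\ge11$ and $m\ge1$. This refutes the claimed equivalence of convexity and sos-convexity in size $n\times2$. If $n\ge31$, the cone is not even a countable union of semidefinitely representable sets. Finally, deciding convexity in size $n\times1$ is complete for the universal theory of the reals.

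## 1. Introduction

A form $f$ with Hessian $H_f$ is convex exactly when $z^TH_fz$ is a nonnegative polynomial. Following Helton and Nie [14], it is called *sos-convex* if this polynomial is a sum of squares (sos). The sos-convex forms of a given dimension and degree make up a *spectrahedral shadow*, that is, an affine image of the solution set of a linear matrix inequality. One can therefore optimize over them by semidefinite programming. For quartic forms, convexity and sos-convexity agree in up to three variables [2] and differ from four variables on [6].

Convexity itself is hard to test. Ahmadi, Olshevsky, Parrilo and Tsitsiklis [5] proved that it is NP-hard for quartics. Bläser, Dutta and Jindal [8] proved that it is complete for $\forall\mathbb R$, the class of problems that reduce in polynomial time to the infeasibility of a real polynomial system. Both proofs start from a biquadratic form in two large blocks of variables and add terms that couple the variables within each block.

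Structured families may behave better. Ahmadi, Dibek and Hall [4] showed that every convex separable plus quadratic polynomial is sos-convex. Naskar and Singh [15] then introduced the following family.

**Definition 1.** An *SPBQ form of size $n\times m$* is a quartic
$$f(x,y)=\sum_{i=1}^n\alpha_ix_i^4+\sum_{j=1}^m\beta_jy_j^4+b(x,y),$$
where $b$ is a quadratic form in each of $x$ and $y$. We write $\mathcal C_{n,m}$ for the cone of convex SPBQ forms of this size.

For $m\le2$, every nonnegative $b$ is sos by Calderón's theorem [11], so the source of hardness in [5, 8] is absent. Theorem 2.1 of [15] asserts that every member of $\mathcal C_{n,2}$ is sos-convex. We show that this is false, and that for $n\ge11$ no other semidefinite condition can replace sos-convexity in that statement. All our examples have $m=1$. They are thus homogenizations of the separable plus quadratic polynomials of [4], whose own convexity is easy to test.

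The closest results on semidefinite representability are those of Scheiderer [17] for nonnegative forms, Fawzi [12] for separable states, and Bodirsky, Kummer and Thom [10] for copositive matrices. We use the local obstruction of [12, 17]. The new ingredient is a construction that encodes an arbitrary compact real algebraic set in the zeros of the Hessian form of an sos-convex SPBQ form of size $n\times1$.

Section 2 gives this construction and proves universality. Section 3 rules out semidefinite representations and exact semidefinite hierarchies. Section 4 proves $\forall\mathbb R$-completeness, which strengthens the convexity theorem of [8]. Section 5 draws the consequences for regression.

## 2. Which Convex Sets Can Convex SPBQ Forms Describe?

Our main result is that they describe all open semialgebraic ones.

**Theorem 2.1.** *Let $U\subseteq\mathbb R^d$ be nonempty, open, convex and semialgebraic. There are an integer $n$ and SPBQ forms $g_0,\dots,g_d,g_*,f_0$ of size $n\times1$, with $f_0$ sos-convex, such that*
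$$U=\Big\{\theta\in\mathbb R^d:\ g_0+\sum_{j=1}^d\theta_jg_j+\delta g_*+\lambda f_0\ \text{ is convex for some }\delta,\lambda>0\Big\}.$$

The idea is that, for large $\lambda$, convexity of $g+\lambda f_0$ is governed by the Hessian form of $g$ at the zeros of the Hessian form of $f_0$. We can prescribe these zeros.

### 2.1. The Hessian

Let $f=\sum_i\alpha_ix_i^4+\beta y^4+y^2x^TMx$ with $M$ symmetric, and let $z=(u,v)\in\mathbb R^n\times\mathbb R$. Then
$$\tfrac12z^TH_fz=6\sum_i\alpha_ix_i^2u_i^2+6\beta y^2v^2+v^2x^TMx+y^2u^TMu+4yv\,x^TMu .$$
By bihomogeneity and continuity, it suffices to test nonnegativity at $y=v=1$. Substituting $x=p+q$ and $u=p-q$ and dividing by $6$, we find that $f$ is convex if and only if
$$h_f(p,q):=\sum_i\alpha_i(q_i^2-p_i^2)^2+\beta+p^TMp-\tfrac13q^TMq\tag{1}$$
is nonnegative on $\mathbb R^{2n}$.

For a symmetric matrix $A$, put
$$f_A=\sum_{i=1}^n(x_i^4+y^4)+2y^2x^TAx .$$
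Then
$$h_{f_A}=\sum_i(q_i^2-p_i^2-1)^2+2p^T(A-I)p+\tfrac23q^T(3I-A)q.\tag{2}$$
If $I\preceq A\preceq3I$, then $f_A$ is sos-convex. Indeed, (2) homogenizes to a sum of squares of linear combinations of $x_iu_i+yv$ and $vx_i\pm yu_i$.

Let $E,E'\subseteq\mathbb R^n$ be orthogonal subspaces, with orthogonal projections $\Pi,\Pi'$. Put $A_0=2I-\Pi+\Pi'$ and $f_0=f_{A_0}$. The form $f_0$ is positive definite and sos-convex, and $h_0:=h_{f_0}$ is given by
$$h_0=\sum_i(q_i^2-p_i^2-1)^2+2|p-\Pi p|^2+2|\Pi'p|^2+\tfrac23|q-\Pi'q|^2+\tfrac23|\Pi q|^2.\tag{3}$$
Its zero set $V$, and the corresponding set at infinity, are
$$V=\{(p,q)\in E\times E':q_i^2-p_i^2=1\ \ \forall i\},\qquad V_\infty=\{(p,q)\in E\times E':q_i^2=p_i^2\ \ \forall i\}.$$
Part (c) below is a variant of Finsler's lemma.

**Lemma 2.2.**

(a) *For all $(p,q)$ and $i$, we have $\big|\,|(\Pi'q)_i|-\sqrt{1+(\Pi p)_i^2}\,\big|\le\sqrt{3h_0(p,q)}$.*

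(b) *Suppose $h_0(\xi_\nu)/(1+|\xi_\nu|^2)\to0$. Then, along a subsequence, either $\xi_\nu$ converges to a point of $V$, or $|\xi_\nu|\to\infty$ and $\xi_\nu/|\xi_\nu|$ converges to a point of $V_\infty$.*

(c) *Let $g=y^2x^TMx$. If $g+\lambda f_0$ is convex for some $\lambda$, then $h_g\ge0$ on $V$. If $h_g>0$ on $(V\cup V_\infty)\setminus\{0\}$, then $g+\lambda f_0$ is convex for all large $\lambda$.*

*Proof.* (a) We have $\big||q_i|-\sqrt{1+p_i^2}\big|\le|q_i^2-p_i^2-1|$, and both $|t|$ and $\sqrt{1+t^2}$ are $1$-Lipschitz. So the left side in (a) is at most
$$|q_i^2-p_i^2-1|+|p-\Pi p|+|q-\Pi'q|.$$
Apply Cauchy–Schwarz and (3), noting that $1+\frac12+\frac32=3$.

(b) The limit of a convergent subsequence is a zero of $h_0$. If there is no such subsequence, then $|\xi_\nu|\to\infty$ and each term of (3) is $o(|\xi_\nu|^2)$. Hence every limit point of $\xi_\nu/|\xi_\nu|$ lies in $V_\infty$.

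(c) The first statement follows by evaluating (1) on $V$. If the second fails, there are $\lambda_\nu\to\infty$ and points $\xi_\nu$ with $h_g(\xi_\nu)<-\lambda_\nu h_0(\xi_\nu)\le0$. Since $h_g$ is a quadratic form, (b) applies. It gives a nonzero point of $V\cup V_\infty$ at which $h_g\le0$, a contradiction. ∎

### 2.2. Prescribing the Zeros

A *hyperbola system* in $w=(w_0,\dots,w_N)$ is a list of equations
$$a_k(w)^2-b_k(w)^2=1,\qquad k=1,\dots,r,$$
where the $a_k,b_k$ are linear forms whose only common zero is $0$, and where the first equation has $a_1=w_0$ and $b_1=0$. Let $S=-S$ be its solution set, and put
$$\operatorname{res}(w)=\max_k\Big|\,|a_k(w)|-\sqrt{1+b_k(w)^2}\,\Big|.$$
For linear forms $\ell,\ell'$, the equation $\ell\ell'=1$ has this shape, with $a=(\ell+\ell')/2$ and $b=(\ell-\ell')/2$. So does $\ell=0$, written as $w_0^2-\ell^2=1$. Affine functions are made linear using $w_0$.

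Given a hyperbola system, let $n=4r$. For $\rho\in\mathbb R^r$, put
$$Pw=\big(\tfrac43a_k,\ \tfrac43a_k,\ \tfrac45b_k,\ \tfrac45b_k\big)_{k\le r},\qquad P'\rho=\big(\tfrac43\rho_k,\ -\tfrac43\rho_k,\ \tfrac45\rho_k,\ -\tfrac45\rho_k\big)_{k\le r}.$$
The ranges $E$ of $P$ and $E'$ of $P'$ are orthogonal, so they define a form $f_0$. Since $P$ is injective, $PRx=\Pi x$ defines a linear map $R$, which vanishes on $E'$.

**Lemma 2.3.**

(a) $S=\{Rp:(p,q)\in V\}$.

(b) *If $(p,q)\in V_\infty\setminus\{0\}$, then $w=Rp$ satisfies $w\ne0$ and $w_0=0$.*

(c) *For all $(p,q)$, we have $\operatorname{res}(Rp)^2\le75\,h_0(p,q)$.*

*Proof.* The point $(Pw,P'\rho)$ lies in $V$ exactly when $\rho_k^2=a_k^2+\frac9{16}=b_k^2+\frac{25}{16}$ for all $k$. It lies in $V_\infty$ exactly when $\rho_k^2=a_k^2=b_k^2$ for all $k$. This gives (a) and (b).

For (c), write $\Pi'q=P'\rho$, $a=|a_k(Rp)|$ and $c=\sqrt{1+b_k(Rp)^2}\ge1$. By Lemma 2.2(a), $|\rho_k|$ is within $\frac34\sqrt{3h_0}$ of $\sqrt{a^2+9/16}$ and within $\frac54\sqrt{3h_0}$ of $\sqrt{c^2+9/16}$. Therefore
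$$2\sqrt{3h_0}\ \ge\ \Big|\sqrt{a^2+\tfrac9{16}}-\sqrt{c^2+\tfrac9{16}}\Big|\ \ge\ \frac{|a-c|(a+c)}{a+c+3/2}\ \ge\ \tfrac25|a-c|.\qquad∎$$

*Proof of Theorem 2.1.* Let $T$ be the set of unit vectors $\zeta\in\mathbb R^{d+1}$ such that $\zeta_0+\sum_j\zeta_j\theta_j\ge0$ on $U$. It is nonempty, compact and semialgebraic. Since $U$ is open and convex,
$$\theta\in U\iff\zeta_0+\sum_j\zeta_j\theta_j>0\ \text{ for all }\zeta\in T.\tag{4}$$

A closed semialgebraic set is a finite union of sets defined by weak polynomial inequalities [9, Theorem 2.7.2]. Write $T=\bigcup_i\{F_{i1}\ge0,\dots,F_{ik}\ge0\}$. The zero set $\tilde T$ of
$$\Phi(\zeta,s)=\prod_i\sum_{j=1}^k\big(F_{ij}(\zeta)-s_j^2\big)^2$$
is compact and projects onto $T$.

Since $4ab=(a+b)^2-(a-b)^2$, we can evaluate $\Phi$ using affine operations and squarings. Introduce a variable $t$ for each squaring $t=\ell^2$, where $\ell$ is affine in the earlier variables. After rescaling, we may assume $|\ell|\le\frac12$ on $\tilde T$. The equation $\Phi=0$ is now affine. As in Hua's identity, replace each equation $t=\ell^2$ by
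$$v_+(1+\ell)=1,\qquad v_-(1-\ell)=1,\qquad\tfrac12(v_++v_-)(1-t)=1,$$
with new variables $v_\pm$. These equations imply $t=\ell^2$. Conversely, if $t=\ell^2$ and $|\ell|\le\frac12$, they have a unique solution $v_\pm$, which is continuous in $\ell$.

Add the equation $w_0^2=1$ and make all affine functions linear. The solutions with $w_0=1$ form a nonempty compact set that projects onto $T$. In particular, $S$ contains no line, so the linear forms have no common nonzero zero. We have obtained a hyperbola system. Let $f_0$ and $R$ be as above.

Choose $C>\max_S|w|^2$, and regard each $\zeta_j$ as a coordinate of $w$. Put
$$G_j(w)=w_0\zeta_j,\qquad G_*(w)=|w|^2-Cw_0^2,\qquad g_j=y^2G_j(Rx),\qquad g_*=y^2G_*(Rx).$$
Let $g=g_0+\sum_j\theta_jg_j+\delta g_*$. For $(p,q)\in E\times E'$ and $w=Rp$, formula (1) gives
$$h_g(p,q)=w_0\Big(\zeta_0+\sum_j\theta_j\zeta_j\Big)+\delta G_*(w).\tag{5}$$
This expression is even in $w$.

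If $g+\lambda f_0$ is convex and $\delta>0$, then (5) is nonnegative on $S$, by Lemmas 2.2(c) and 2.3(a). Since $G_*<0$ on $S$, (4) gives $\theta\in U$.

Conversely, let $\theta\in U$. By (4) and compactness, (5) is positive on $V$ for small $\delta>0$. On $V_\infty\setminus\{0\}$ it equals $\delta|w|^2>0$, by Lemma 2.3(b). Lemma 2.2(c) completes the proof. ∎

## 3. Convex SPBQ Forms beyond Semidefinite Programming

We now give obstructions in explicit sizes.

**Theorem 3.1.** *If $n\ge11$ and $m\ge1$, then $\mathcal C_{n,m}$ is not a spectrahedral shadow.*

In particular, $\mathcal C_{11,2}$ contains forms that are not sos-convex, contrary to [15, Theorem 2.1]. The argument there asserts that nonnegativity of $b$ implies convexity of $f$, which fails for $f=x_1^2y_1^2$. It also assumes that a cross term which cannot be absorbed into squares must produce a negative $2\times2$ principal minor.

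**Theorem 3.2.** *Let $n\ge31$ and $m\ge1$. Let $\mathcal S_1,\mathcal S_2,\dots$ be spectrahedral shadows, each consisting of convex quartic forms in $n+m$ variables. Then some positive definite form in $\mathcal C_{n,m}$ lies in none of them.*

For example, $\mathcal S_r$ may be the set of forms for which $(|x|^2+|y|^2)^rz^TH_fz$ is sos. The case $r=1$ is the certificate used in [15, Section 3]. Ahmadi, de Klerk and Hall [3] showed that this hierarchy reaches every form with a positive definite Hessian, and that the level needed cannot be bounded in terms of dimension and degree.

Positive definite convex quartic forms are fourth powers of norms [3]. Hall [13, Open Problem 6.6.1] asks for a semidefinite hierarchy that optimizes over all polynomial norms. Theorem 3.2 shows that no hierarchy of inner approximations contains every polynomial norm at a finite level.

### 3.1. Zeros along a Product of Curves

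Let $(c_1,c_2,c_3)=(1,3,4)$ and $\gamma_j(s)=\sqrt{s+c_j^2}$. Given $d_1,\dots,d_k\in\{2,3\}$, let $n=1+2\sum_ld_l$. With indices $l\le k$ and $j\le d_l$, take the orthogonal subspaces
$$E=\Big\{\Big(0,\ \big(\tfrac{\rho_l}{c_j},-\tfrac{\rho_l}{c_j}\big)_{l,j}\Big)\Big\},\qquad E'=\Big\{\Big(w_0,\ \big(\tfrac{\eta_{lj}}{c_j},\tfrac{\eta_{lj}}{c_j}\big)_{l,j}\Big)\Big\},$$
where $\rho_l$, $w_0$ and $\eta_{lj}$ are free parameters. The sets $V$ and $V_\infty$ are given by
$$\eta_{lj}^2=\rho_l^2+c_j^2w_0^2,\tag{6}$$
with $w_0=\pm1$ on $V$ and $w_0=0$ on $V_\infty$.

Let $R'x=(w_0,\eta)$ be the parameters of $\Pi'x$. For a quadratic form $G(w_0,\eta)$, put $g[G]=-3y^2G(R'x)$. By (1),
$$h_{g[G]}=G(R'q)-3G(R'p),\tag{7}$$
which equals $G(w_0,\eta)$ on $E\times E'$.

For $s\in\Omega=(0,1)^k$, write $\gamma(s)=(\gamma_j(s_l))_{l,j}$. Let $\phi_f(s)$ be the value of $h_f$ at the point of $V$ with $w_0=1$, $\rho_l=\sqrt{s_l}$ and $\eta=\gamma(s)$. It is linear in $f$ and nonnegative when $f$ is convex. For $f=g[G]+\lambda f_0$, it equals $G(1,\gamma(s))$.

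Fix $a\in\Omega$. The derivative $\gamma_j^{(i)}$ is $\gamma_j^{1-2i}$ times a nonzero constant depending only on $i$. By Vandermonde's determinant, the equations
$$\eta_{lj}=w_0\gamma_j(a_l)+\sum_{i=1}^{d_l}X_{li}\,\frac{\gamma_j^{(i)}(a_l)}{i!}\tag{8}$$
define linear forms $X_{li}$ in $(w_0,\eta)$. Taylor's formula gives
$$X_{li}\big(1,\gamma(a+\tau)\big)=\tau_l^i+O(|\tau_l|^{d_l+1}).\tag{9}$$

The next lemma is the obstruction of Scheiderer [17] and Fawzi [12], in the form we need.

**Lemma 3.3.** *Let $\mathcal S\subseteq\mathcal C_{n,1}$ be a spectrahedral shadow. There are a dense open set $\Omega'\subseteq\Omega$ and a finite-dimensional space $\mathcal U$ of analytic functions on $\Omega'$ such that, for every $f\in\mathcal S$, the function $\phi_f$ is a sum of squares of elements of $\mathcal U$.*

*Proof.* Assume $\mathcal S\neq\emptyset$, and write $\mathcal S=\{\pi(t):D(t)\succeq0\}$ with $\pi$ and $D$ affine. After restricting to the affine hull of the feasible set and removing the common kernel, we may assume $D(t)\succ0$ for some $t$.

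For each $s$, the affine function $t\mapsto\phi_{\pi(t)}(s)$ is nonnegative on the feasible set. Semidefinite duality gives a square matrix $B(s)$ and a scalar $b(s)$ with
$$\phi_{\pi(t)}(s)=\operatorname{tr}\big(B(s)^TD(t)B(s)\big)+b(s)^2\quad\text{for all }t.$$
By semialgebraic choice, $B$ and $b$ can be taken semialgebraic, hence analytic on a dense open set. For feasible $t$, the right side is $\|D(t)^{1/2}B(s)\|_F^2+b(s)^2$. Let $\mathcal U$ be spanned by $b$ and the entries of $B$. ∎

### 3.2. Proof of Theorem 3.1

The cone $\mathcal C_{11,1}$ is a linear section of $\mathcal C_{n,m}$, so it suffices to treat this case. Take $(d_1,d_2)=(2,3)$.

*Step 1: a positive polynomial that is not sos.* We use the classical interpolation method of Hilbert and Robinson. For $K>0$, let
$$\Gamma=K\big[(X_2-1)^2+(W_3-W_1)^2\big]+X_1^2+W_1^2+W_2^2-X_1W_2+X_1-3W_2+\tfrac15 .$$
Its quadratic part is positive definite in $(X_1,X_2,W_1,W_2,W_3)$. Put $\psi(\tau)=\Gamma(\tau_1,\tau_1^2,\tau_2,\tau_2^2,\tau_2^3)$.

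The bracket in $\psi$ vanishes exactly on $\{\pm1\}\times\{0,\pm1\}$. The remaining part of $\psi$ is coercive. It equals $\frac{11}5$ at $(1,0)$ and $\frac15$ at the other five points. Hence we can fix $K$ so that $\psi>0$ on $\mathbb R^2$.

Suppose $\psi=|\mathbf v|^2$ for a polynomial vector $\mathbf v$. Give $\tau_1,\tau_2$ the weights $3,2$. Then $\psi$ has weighted degree $12$, so $\mathbf v$ has weighted degree at most $6$ and contains no multiple of $\tau_1\tau_2^2$. Thus
$$\mathbf v(\tau_1,1)-2\mathbf v(\tau_1,0)+\mathbf v(\tau_1,-1)$$
does not depend on $\tau_1$. Comparing $\tau_1=1$ with $\tau_1=-1$ and using the triangle inequality gives $2\sqrt{11/5}\le6\sqrt{1/5}$, which is false. So $\psi$ is not sos.

*Step 2: convex forms that imitate $\psi$ near any $a\in\Omega$.* Let $G_\varepsilon(w_0,\eta)$ be the quadratic form whose value at $w_0=1$ is
$$\Gamma\big(X_{11}/\varepsilon,\ X_{12}/\varepsilon^2,\ X_{21}/\varepsilon,\ X_{22}/\varepsilon^2,\ X_{23}/\varepsilon^3\big).$$
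By (9), as $\varepsilon\downarrow0$,
$$G_\varepsilon\big(1,\gamma(a+\varepsilon\tau)\big)\to\psi(\tau)\quad\text{locally uniformly in }\tau.\tag{10}$$

On $V_\infty\setminus\{0\}$ we have $w_0=0$ and $\eta\ne0$, so $G_\varepsilon>0$. Suppose that $G_\varepsilon\le0$ at some point of $V$ for arbitrarily small $\varepsilon$. By symmetry, we may take $w_0=1$. The set $\{\Gamma\le0\}$ is bounded, so (8) gives $\eta=\gamma(a)+O(\varepsilon)$. The entries of $\eta$ are then positive, and (6) gives $\eta=\gamma(a+\varepsilon\tau)$ with $\tau$ bounded. This contradicts (10), because $\psi>0$.

By Lemma 2.2(c), for each small $\varepsilon$ there is a convex form $f_\varepsilon=g[G_\varepsilon]+\lambda_\varepsilon f_0$.

*Step 3: the limit.* Suppose $\mathcal C_{11,1}$ is a spectrahedral shadow. Take $\Omega'$ and $\mathcal U$ from Lemma 3.3, and choose $a\in\Omega'$. Filtering by order of vanishing, choose a basis $u_i$ of the germs of $\mathcal U$ at $a$ whose lowest-order Taylor forms $\hat u_i$ are linearly independent. Then
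$$u_i^\varepsilon(\tau):=\varepsilon^{-\deg\hat u_i}\,u_i(a+\varepsilon\tau)\to\hat u_i(\tau)$$
uniformly on the unit ball.

There are matrices $N_\varepsilon\succeq0$ with $\phi_{f_\varepsilon}(a+\varepsilon\tau)=(u^\varepsilon)^TN_\varepsilon u^\varepsilon$. Integrate this identity over the unit ball. The left side stays bounded by (10), while $\int u^\varepsilon(u^\varepsilon)^T$ tends to a positive definite matrix. So the $N_\varepsilon$ are bounded. A limit point $N\succeq0$ satisfies $\psi=\hat u^TN\hat u$, contradicting Step 1. ∎

### 3.3. Proof of Theorem 3.2

Adding the fourth powers of the extra variables is an affine map that preserves and reflects convexity, and preserves positive definiteness. Taking preimages, we may assume $(n,m)=(31,1)$ and $\mathcal S_r\subseteq\mathcal C_{31,1}$.

Take $k=5$ and all $d_l=3$. By Baire's theorem, some $a\in\Omega$ lies in all the sets $\Omega'$ that Lemma 3.3 assigns to $\mathcal S_1,\mathcal S_2,\dots$. Write $X_l,Y_l,Z_l$ for the forms $X_{l1},X_{l2},X_{l3}$ of (8).

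The Horn form $(\sum_lY_l)^2-4\sum_lY_lY_{l+1}$, with indices modulo $5$, is nonnegative on $\mathbb R^5_+$. The quartic obtained from it by substituting $Y_l=\tau_l^2$ is not sos (see [10, Example 3.4]). The sos cone is closed, so adding a small multiple of $|Y|^2$ gives a form $Q$ that is positive on $\mathbb R_+^5\setminus\{0\}$ and for which $Q(\tau_1^2,\dots,\tau_5^2)$ is not sos. By compactness of the sphere, there is $L>0$ with
$$Q(Y)+L\sum_l\min(Y_l,0)^2\ge0\quad\text{on }\mathbb R^5.\tag{11}$$

*Step 1: at a point of $V\cup V_\infty$ with $Z_l=0$, either $X_l=Y_l=0$ or $w_0Y_l>0$.* Drop the index $l$ and put $e_j=1/(a+c_j^2)$. Then (8) reads
$$\eta_j=e_j^{-1/2}\big(w_0+\tfrac12Xe_j-\tfrac18Ye_j^2\big).$$
Squaring and using (6), we get
$$Y^2e_j^3-8XYe_j^2+16(X^2-w_0Y)e_j=64(\rho^2-aw_0^2-w_0X),\qquad j=1,2,3.$$
Let $\sigma_1,\sigma_2$ be the first two elementary symmetric functions of the distinct numbers $e_1,e_2,e_3$. The right side does not depend on $j$, so
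$$8XY=\sigma_1Y^2,\qquad16(X^2-w_0Y)=\sigma_2Y^2.$$
If $Y=0$, then $X=0$. Otherwise $64w_0Y=(\sigma_1^2-4\sigma_2)Y^2$. This is positive, because
$$\sigma_1^2-4\sigma_2=(e_1-e_2-e_3)^2-4e_2e_3$$
and $e_1>\frac12$, $e_2<\frac19$, $e_3<\frac1{16}$.

*Step 2: there is $K>0$ such that, with $Y$ and $Z$ evaluated at $R'q$,*
$$Q(Y)+K\big(|Z|^2+h_0(p,q)\big)\ge0\quad\text{on }\mathbb R^{2n}.\tag{12}$$
Suppose that $\xi_\nu=(p_\nu,q_\nu)$ violates (12) for $K=\nu$. Lemma 2.2(b) gives a limit point $\xi\ne0$ in $V$ or $V_\infty$ at which $Z=0$ and $Q(Y)\le0$. If $\xi\in V_\infty$, then Step 1 gives $X=Y=0$, so $\xi=0$ by (8) and (6). Hence $\xi\in V$, and $\xi_\nu\to\xi$ along a subsequence.

Replacing $q_\nu$ by $-q_\nu$ if necessary, we have $w_0=1$ at $\xi$. Step 1 gives $Y\ge0$ there. Hence $Y=0$ and then $X=0$, so $\eta=\gamma(a)$ and $\rho_l^2=a_l$ at $\xi$.

Now let $(\rho,w_0,\eta)$ be the parameters of $(\Pi p_\nu,\Pi'q_\nu)$, and put $s_l=\rho_l^2$. For large $\nu$, the numbers $w_0$ and $\eta_{lj}$ are positive, so Lemma 2.2(a) gives
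$$(w_0,\eta)=(1,\gamma(s))+O\big(\sqrt{h_0(\xi_\nu)}\big).$$
Since $s\to a$, (9) gives $Y_l(1,\gamma(s))\ge0$ for large $\nu$. Thus $Y_l\ge-C\sqrt{h_0}$ at $\xi_\nu$, with $C$ independent of $\nu$. By (11), $Q(Y)\ge-5LC^2h_0$ at $\xi_\nu$. This contradicts the choice of $\xi_\nu$ once $\nu\ge5LC^2$.

*Step 3: the example.* Put $G=Q(Y)+K|Z|^2$. By (3), $|G(R'p)|$ is at most a constant times $h_0$. So (7) and (12) show that $f=g[G]+\lambda f_0$ is convex for large $\lambda$. It is also positive definite for large $\lambda$, because $f_0$ is. By (9),
$$\phi_f(a+\tau)=Q(\tau_1^2,\dots,\tau_5^2)+O(|\tau|^6).$$
If $f\in\mathcal S_r$, then $\phi_f$ is a sum of squares of functions analytic at $a$. Its lowest-order Taylor form is then sos, contrary to the choice of $Q$. ∎

## 4. Deciding Convexity of SPBQ Forms

By (2), $f_A$ is sos-convex whenever $I\preceq A\preceq3I$. Any fixed relaxation of the lower bound makes convexity as hard to decide as it is for general quartics.

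**Theorem 4.1.** *Fix a rational $\varepsilon_0\in(0,1)$. Given a rational symmetric matrix $A$ with $(1-\varepsilon_0)I\preceq A\preceq3I$, deciding whether*
$$f_A=\sum_{i=1}^n(x_i^4+y^4)+2y^2x^TAx$$
*is convex is $\forall\mathbb R$-complete under polynomial-time many-one reductions. In particular, it is coNP-hard.*

*Proof.* Membership follows from (1). For hardness, we use a theorem of Abrahamsen, Adamaszek and Miltzow [1]: it is $\exists\mathbb R$-complete to decide whether a system of equations of the forms $t=1$, $t+t'=t''$ and $tt'=1$ has a solution with all variables in $[\frac12,2]$.

Put $\mu(A)=\inf h_{f_A}$, so that $f_A$ is convex exactly when $\mu(A)\ge0$. By (2),
$$\mu(A_1\oplus A_2)=\mu(A_1)+\mu(A_2).\tag{13}$$
We encode the instance in $A_1$ and a very small negative number in $A_2$. Producing such a number by a rapidly contracting chain is an idea from [16], also used in [8].

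*Step 1: the instance.* For each variable $t$, introduce new variables $\bar t,s,\bar s$ and the equations
$$t\bar t=1,\qquad(t+\tfrac12w_0)^2-s^2=1,\qquad(\bar t+\tfrac12w_0)^2-\bar s^2=1 .$$
For $w_0=1$, these are solvable exactly when $t\in[\frac12,2]$. Together with $w_0^2=1$ and the given equations, they form a hyperbola system. Let $A_1$ be its matrix $2I-\Pi+\Pi'$ from Section 2.2. If the instance is solvable, then $\mu(A_1)=0$.

Conversely, suppose $\operatorname{res}(w)\to0$ along a sequence. We may assume $w_0\to1$. Then $|t|,|\bar t|\ge\frac12-o(1)$, and $(t,\bar t)$ is within $o(1)$ of a pair with product $1$. So $t$ and $\bar t$ are bounded, and hence so are $s$ and $\bar s$. A limit point solves the system. By Lemma 2.3(c), an unsolvable instance therefore has $\mu(A_1)>0$.

The number $\mu(A_1)$ is the endpoint of the half-line $\{c:\exists\,\xi\ \ h_{f_{A_1}}(\xi)\le c\}$. By quantifier elimination [7, Theorem 14.16], this half-line is described by univariate integer polynomials with coefficients of bit size $B\cdot2^{O(n_1)}$. Here $n_1$ is the order of $A_1$, and $B$ is the bit size of the inequality after clearing denominators. The endpoint is a root of a nonzero one of these polynomials. Cauchy's root bound thus gives an integer $J\ge1$, polynomial in the input size, such that
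$$\mu(A_1)>0\ \Longrightarrow\ \mu(A_1)\ge2^{-2^J}.\tag{14}$$

*Step 2: the chain.* With $t_0=w_0/2$, consider a second hyperbola system
$$w_0^2=1,\qquad(t_j+w_0)^2-t_{j-1}^2=1,\qquad(t_j+2w_0)^2-s_j^2=1\qquad(1\le j\le J).$$
Let $\chi(t)=\sqrt{1+t^2}-1$. The system has a solution with $t_0^*=\frac12$ and $t_j^*=\chi(t_{j-1}^*)$. Since $\chi(t)\le t^2$, we have $0<t_J^*\le2^{-2^J}$. We claim that every $w$ satisfies
$$|t_J|\le t_J^*+28J\sigma,\qquad\text{where }\sigma=\operatorname{res}(w).\tag{15}$$
We may assume $w_0\ge0$, so that $|w_0-1|\le\sigma$.

Suppose $\sigma\ge\frac1{10}$. From $|t_j|\le|t_{j-1}|+2(1+\sigma)$ we get $|t_J|\le(2J+\frac12)(1+\sigma)\le28J\sigma$.

Suppose $\sigma<\frac1{10}$. We show by induction that $|t_j|\le\frac34$ and $|t_j-t_j^*|\le5\sigma$. This holds for $j=0$. On $[-\frac34,\frac34]$ we have $0\le\chi\le\frac14$ and $|\chi'|\le\frac35$.

The number $|t_j+w_0|$ is within $\sigma$ of $1+\chi(t_{j-1})$. If $t_j+w_0$ were negative, then $|t_j+2w_0|\le\frac14+2\sigma$. But the third equation of the system gives $|t_j+2w_0|\ge1-\sigma$, so this is impossible. Hence $|t_j-\chi(t_{j-1})|\le2\sigma$. It follows that $|t_j|\le\frac34$ and $|t_j-t_j^*|\le2\sigma+\frac35\cdot5\sigma=5\sigma$. This proves (15).

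*Step 3: the reduction.* Let $A_0$, $h_0$, $P$ and $R$ belong to the second system, and let $\ell(x)$ be the $t_J$-coordinate of $Rx$. Then $|\ell(x)|\le|x|$, because
$$|Pw|^2\ge\tfrac{32}9\big(w_0^2+(t_J+w_0)^2\big)\ge t_J^2 .$$
Put $\varepsilon=\varepsilon_0/(150(28J)^2)$, and define $A_2$ by $x^TA_2x=x^TA_0x-\frac\varepsilon2\ell(x)^2$. By (15) and Lemma 2.3(c),
$$h_{f_{A_2}}=h_0-\varepsilon\ell(p)^2+\tfrac\varepsilon3\ell(q)^2\ \ge\ (1-\varepsilon_0)h_0-2\varepsilon(t_J^*)^2 .$$
At a point of $V$ above the solution in Step 2, the left side equals $-\varepsilon(t_J^*)^2$. Hence
$$-2^{-2^J}\le\mu(A_2)<0 .$$

The matrix $A=A_1\oplus A_2$ satisfies $(1-\varepsilon_0)I\preceq A\preceq3I$ and is computable in polynomial time by rational linear algebra. By (13) and (14), $f_A$ is convex exactly when the instance is unsolvable. ∎

## 5. Consequences for Convex SPBQ Regression

Section 5 of [15] fits data by minimizing the sum of absolute deviations over convex SPBQ forms of size $n\times2$. By Theorem 3.1, the feasible set $\mathcal C_{n,2}$ has no semidefinite representation for $n\ge11$. The optimal value is also hard to determine exactly.

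**Proposition 5.1.** *Given rational data points in $\mathbb R^{n+2}$ with rational responses, it is $\forall\mathbb R$-hard to decide whether the infimum of the sum of absolute deviations over $\mathcal C_{n,2}$ is zero.*

*Proof.* Regard $f_A$ as a form of size $n\times2$. Sample it at the $O(n^2)$ points $(x,y)$ in which $x$ and $y$ are each $0/1$ vectors with at most two nonzero entries. The values on the coordinate axes determine the separable part of an SPBQ form, and the other values then determine its biquadratic part. Evaluation at these points is thus injective, so it maps the closed cone $\mathcal C_{n,2}$ to a closed cone. The infimum is zero exactly when $f_A$ is convex, and Theorem 4.1 applies. ∎

## 6. Conclusion

Restricting one block of an SPBQ form to a single variable does not simplify exact convexity. The resulting forms describe every nonempty open convex semialgebraic set, and recognizing the convex ones is $\forall\mathbb R$-complete. No semidefinite description exists from size $11\times1$ on, and no exact hierarchy of inner semidefinite approximations exists from size $31\times1$ on. Sos-convexity remains a valid sufficient condition, and our results do not exclude good approximations. We do not claim that the sizes $11$ and $31$ are minimal.
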